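# Short Proofs of the Accuracy of Private Permutation Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hay, Elagina and Miklau aggregate $n$ rankings of $m$ items under $\epsilon$-differential privacy by sampling a permutation from the exponential mechanism. Their main accuracy theorem, stated without proof, says how many voters suffice for normalized error $\alpha$ with probability $1-\delta$. The printed condition appears to have a misplaced parenthesis and is insufficient for very small $\delta$.

We prove the corrected theorem in three sentences, with half as many voters, and deduce the printed version for $\delta\ge 1/m!$. That proof is the textbook union bound specialized to rankings. We did not find a strictly simpler argument. We do give a second short proof, by block sorting, that replaces $\ln m!$ with $\min\{\ln m!,\ m\ln\lceil 2/\alpha\rceil\}$. Hence $O(m/\epsilon)$ voters suffice for fixed $\alpha$ and $\delta$. On an explicit family of parameters, we show that the remaining factor $\log(1/\alpha)$ is necessary for this algorithm.

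## 1 Introduction

A collection of individual rankings is often summarized by one consensus ranking. When the preferences are sensitive, the consensus should reveal little about any single voter. Differential privacy achieves this through randomization, which raises the question of how many voters are needed before the randomization becomes harmless.

Hay, Elagina and Miklau [5] answer this question for an algorithm they call P-SAMPLE. We take their Theorem 5.2 as their main theorem, since it is their only accuracy guarantee for arbitrary databases and is the one used as a benchmark in later work [1, 6]. It asserts that P-SAMPLE has normalized error at most $\alpha$, with probability at least $1-\delta$, whenever

$$n\ \ge\ \frac{2}{\alpha\epsilon}\,\ln\Big(m!+\ln\frac1\delta\Big).\tag{P}$$

As we show below, the doubly logarithmic dependence on $1/\delta$ is false. Moving one parenthesis gives the condition that was presumably intended:

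$$n\ \ge\ \frac{2}{\alpha\epsilon}\Big(\ln m!+\ln\frac1\delta\Big).\tag{C}$$

No proof appears in [5]. The simplest one we know is the standard analysis of the exponential mechanism [4, 10], which uses one probability ratio and one union bound. Our aim was a simpler proof, and **we fall short of that aim**, since we see no way to remove either step. We prove the following instead, directly from the definitions.

- **The theorem at full strength.** Condition (C) suffices even without its factor 2 (Theorem 3.1). The argument is the standard one.
- **The status of the printed version.** Condition (P) suffices when $\delta\ge1/m!$ (Corollary 3.1). For every $m\ge2$, $\epsilon>0$ and $0<\alpha<1$, it is insufficient once $\delta$ is small enough (Proposition 3.1).
- **A second proof with a stronger conclusion.** In (C), the term $\ln m!$ can be replaced by $\min\{\ln m!,\ m\ln\lceil2/\alpha\rceil\}$ (Theorem 3.2). The proof is a few lines longer and saves a factor of order $\log m$ for fixed $\alpha$ and $\delta$.
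- **A limit on further improvement.** Suppose $2^\ell$ divides $m$, $\alpha=\ell/2^{\ell+3}$ and $\epsilon\le(m-1)/16$. Then there is a database of $\Omega(m\log(1/\alpha)/(\alpha\epsilon))$ voters on which P-SAMPLE achieves error $\alpha$ with probability at most $e^{-m\ell/32}$ (Theorem 3.3).

Section 2 fixes notation and Section 3 gives the results with their proofs. Section 4 identifies the sources of the ideas, and Section 5 concludes.

## 2 Background

This section recalls the setting of [5]. Throughout, $m\ge2$, $n\ge1$, $\epsilon>0$ and $\alpha,\delta\in(0,1]$.

**2.1 Rankings and error.** A ranking $\sigma$ assigns the positions $0,\dots,m-1$ bijectively to $m$ items, and $\sigma(x)$ is the position of item $x$. The Kendall tau metric $\mathbf K(\sigma,\tau)$ counts the pairs of items that $\sigma$ and $\tau$ order differently. For a database $\mathrm T$ of rankings $\tau_1,\dots,\tau_n$, put $\overline{\mathbf K}(\sigma,\mathrm T)=\frac1n\sum_i\mathbf K(\sigma,\tau_i)$, and fix a minimizer $\tau_{opt}$.

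DEFINITION 1. (NORMALIZED ERROR) *The normalized error of $\sigma$ on $\mathrm T$ is*

$$\operatorname{err}(\sigma)=\frac{\overline{\mathbf K}(\sigma,\mathrm T)-\overline{\mathbf K}(\tau_{opt},\mathrm T)}{\binom m2}.$$

We call $\sigma$ *bad* if $\operatorname{err}(\sigma)>\alpha$.

**2.2 Private permutation sampling.** The algorithm is an instance of the exponential mechanism [10]. It is $\epsilon$-differentially private [5], although no proof below uses this fact.

DEFINITION 2. (P-SAMPLE [5]) *On input $\mathrm T$, P-SAMPLE returns $\sigma$ with probability $p(\sigma)$ proportional to $\exp\big(-\epsilon n\overline{\mathbf K}(\sigma,\mathrm T)/\binom m2\big)$.*

Equivalently,

$$p(\sigma)=p(\tau_{opt})\,e^{-\epsilon n\operatorname{err}(\sigma)}.\tag{1}$$

## 3 Theoretical analysis

We first explain why the printed statement needs correcting. We then give two independent proofs of the corrected theorem, followed by a lower bound.

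**3.1 The printed condition.** A unanimous electorate already provides a counterexample.

PROPOSITION 3.1. *Fix $m\ge2$, $\epsilon>0$ and $\alpha\in(0,1)$. For every sufficiently small $\delta>0$, there is a database satisfying (P) on which P-SAMPLE returns a bad ranking with probability greater than $\delta$.*

*Proof.* Put $L=\ln(1/\delta)$, let $n$ be the least integer satisfying (P), and let all $n$ voters submit the same ranking. Its reverse has normalized error 1 and is therefore bad. Since $\tau_{opt}$ is the likeliest output, $p(\tau_{opt})\ge1/m!$. By (1), the reverse has probability at least

$$\frac{e^{-\epsilon n}}{m!}\ \ge\ \frac{e^{-\epsilon}}{m!}\,(m!+L)^{-2/\alpha}.$$

This decays polynomially in $L$, so it exceeds $\delta=e^{-L}$ for large $L$. ∎

EXAMPLE 1. *Let $m=2$, $\epsilon=1$, $\alpha=1/2$ and $\delta=e^{-18}$. Condition (P) reads $n\ge4\ln20\approx11.98$. With 12 unanimous voters, the failure probability is $1/(1+e^{12})>\delta$.*

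**3.2 The main theorem.** The corrected statement follows at once from (1).

THEOREM 3.1. *On any database of $n\ge\frac1{\alpha\epsilon}\big(\ln m!+\ln\frac1\delta\big)$ rankings, P-SAMPLE has normalized error at most $\alpha$ with probability at least $1-\delta$. In particular, (C) suffices.*

*Proof.* The hypothesis says that $e^{-\epsilon n\alpha}\le\delta/m!$. By (1) and $p(\tau_{opt})\le1$, each bad ranking therefore has probability at most $\delta/m!$. There are at most $m!$ bad rankings. ∎

COROLLARY 3.1. *If $\delta\ge1/m!$, the same conclusion holds under (P).*

*Proof.* In this range, $2\ln(m!+\ln\frac1\delta)\ge2\ln m!\ge\ln m!+\ln\frac1\delta$. ∎

For each constant $\delta$, the printed theorem is thus correct for all but finitely many $m$. The rate $O(m\log m/(\alpha\epsilon))$ reported in [5] is unaffected.

**3.3 A second proof by block sorting.** The proof above compares every bad ranking with the single ranking $\tau_{opt}$, which costs a factor $m!$. We can pay less by sorting each bad ranking only until it is nearly optimal.

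THEOREM 3.2. *On any database of*

$$n\ \ge\ \frac2{\alpha\epsilon}\Big(\min\big\{\ln m!,\ m\ln\lceil2/\alpha\rceil\big\}+\ln\frac1\delta\Big)$$

*rankings, P-SAMPLE has normalized error at most $\alpha$ with probability at least $1-\delta$.*

*Proof.* Put $k=\lceil2/\alpha\rceil$ and $W=\min\{m!,k^m\}$. Cut $\tau_{opt}$ into $k$ consecutive blocks, possibly empty, each of size at most $\lceil m/k\rceil$. Given $\sigma$, let $\sigma^*$ list the blocks in their order in $\tau_{opt}$, with the items inside each block ordered as in $\sigma$.

Each item shares its block with at most $\lceil m/k\rceil-1\le(m-1)/k$ others, so $\mathbf K(\sigma^*,\tau_{opt})\le\binom m2/k$. By the triangle inequality, $\operatorname{err}(\sigma^*)\le1/k\le\alpha/2$. For bad $\sigma$, equation (1) then gives $p(\sigma)\le e^{-\epsilon n\alpha/2}p(\sigma^*)$.

We can recover $\sigma$ from $\sigma^*$ once we know which block supplies each position of $\sigma$. So at most $k^m$ rankings, and hence at most $W$, share any one image. Therefore

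$$\sum_{\sigma\text{ bad}}p(\sigma)\ \le\ e^{-\epsilon n\alpha/2}\sum_\sigma p(\sigma^*)\ \le\ We^{-\epsilon n\alpha/2}\ \le\ \delta.\qquad∎$$

EXAMPLE 2. *Cut $\tau_{opt}=\langle A,B,C,D,E,F\rangle$ into two blocks of three. For $\sigma=\langle E,B,A,F,D,C\rangle$ we get $\sigma^*=\langle B,A,C,E,F,D\rangle$. The block sequence $2,1,1,2,2,1$ recovers $\sigma$ from $\sigma^*$.*

With $\alpha$ and $\delta$ held constant, Theorem 3.2 requires only $O(m/\epsilon)$ voters. Taking $\alpha=\delta=0.01$ bounds the expected unnormalized error by $0.02\binom m2\le0.01m^2$. Alabi et al. [1, Theorem 13] show that no $\epsilon$-differentially private algorithm attains expected error $0.01m^2$ on all inputs with $n=o(m/\epsilon)$. At this accuracy, P-SAMPLE therefore needs the optimal number of voters up to a constant factor. (Neighboring databases in [1] differ by replacing a ranking, which costs at most a factor 2 in $\epsilon$.)

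**3.4 The remaining logarithm.** The last result is not needed for either proof above. It shows that no analysis of P-SAMPLE can remove the factor $\log(1/\alpha)$ in general.

THEOREM 3.3. *Let $\ell\ge1$ be an integer, let $2^\ell$ divide $m$, and let $\alpha=\ell/2^{\ell+3}$ and $0<\epsilon\le(m-1)/16$. There is a database of $n\ge m\ell/(512\,\alpha\epsilon)$ rankings on which P-SAMPLE has normalized error at most $\alpha$ with probability at most $e^{-m\ell/32}$.*

*Proof.* Fix a ranking $\pi$ and halve it recursively $\ell$ times. Level $j$ consists of $2^{j-1}$ splits $v=(A,B)$, where $A$ immediately precedes $B$ and both have size $s_v=m/2^j$. Let $I_v(\sigma)$ count the pairs $(a,b)\in A\times B$ with $\sigma(b)<\sigma(a)$. Put

$$X=\sum_v I_v/s_v,\qquad D=\sum_v s_v=m\ell/2,$$

where the sums range over the splits at all levels.

*The database.* Let $\pi_j$ list the level-$j$ splits in reverse order, writing each as $A$ reversed followed by $B$ reversed. Then $\pi$ and $\pi_j$ agree exactly on the pairs in $A\times B$ for the level-$j$ splits $(A,B)$. Hence $\mathbf K(\sigma,\pi)+\mathbf K(\sigma,\pi_j)$ equals a constant plus $2\sum_{v\text{ at level }j}I_v(\sigma)$.

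Let $t=\lfloor(m-1)/(16\epsilon)\rfloor\ge1$. For each $j=1,\dots,\ell$, include $t2^{j-1}$ copies of both $\pi$ and $\pi_j$. Since $t\ge(m-1)/(32\epsilon)\ge m/(64\epsilon)$,

$$n=2t(2^\ell-1)\ \ge\ t2^\ell\ \ge\ \frac{m2^\ell}{64\epsilon}=\frac{m\ell}{512\,\alpha\epsilon}.$$

The total distance from $\sigma$ to the voters is a constant plus $tmX(\sigma)$. As $X\ge0$ and $X(\pi)=0$, the ranking $\pi$ is optimal, and

$$\operatorname{err}(\sigma)=\frac{X(\sigma)}{(m-1)(2^\ell-1)},\qquad p(\sigma)\propto e^{-\lambda X(\sigma)},\qquad\lambda=\frac{2\epsilon t}{m-1}\le\frac18.$$

In particular, $\operatorname{err}(\sigma)\le\alpha$ implies $X(\sigma)\le m\ell/8=D/4$.

*A uniform ranking.* Let $\Pr$ and $\mathbb E$ refer to a uniformly random ranking, so that $\mathbb EX=D/2$. A ranking is specified bijectively by an order inside each final block and, for each split, a pattern interleaving its two halves. Each $I_v$ depends only on the pattern at $v$, so the $I_v$ are independent.

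Partition $A\times B$ into $s_v$ perfect matchings, using cyclic shifts. The number of inverted pairs in each matching is $\mathrm{Binomial}(s_v,\frac12)$, and $I_v/s_v$ is the average of these numbers. By convexity,

$$\mathbb E\,e^{-I_v/s_v}\le\Big(\frac{1+e^{-1}}2\Big)^{s_v}\le e^{-3s_v/8},$$

where the last step is $\cosh\frac12\le e^{1/8}$. Independence and Markov's inequality give $\Pr[X\le D/4]\le e^{D/4}e^{-3D/8}=e^{-D/8}$.

*The sampled ranking.* By Jensen's inequality, $\mathbb E\,e^{-\lambda X}\ge e^{-\lambda D/2}\ge e^{-D/16}$. Since $e^{-\lambda X}\le1$,

$$\sum_{\sigma:\,X(\sigma)\le D/4}p(\sigma)\ \le\ \frac{\Pr[X\le D/4]}{\mathbb E\,e^{-\lambda X}}\ \le\ e^{-D/16}=e^{-m\ell/32}.\qquad∎$$

Here $\log_2(1/\alpha)\le4\ell$. For fixed $\delta<1$ and large $m$, Theorem 3.2 is therefore tight on this family up to a constant factor. The case $m=2^\ell$ shows that the rate $m\log m/(\alpha\epsilon)$ of [5] is tight for P-SAMPLE at $\alpha=(\log_2m)/(8m)$.

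## 4 Related Work

The closest earlier argument is the utility analysis of the exponential mechanism by McSherry and Talwar [10], in the finite form given by Dwork and Roth [4, Theorem 3.11]. Our Theorem 3.1 is that argument. Its factor 2 saving comes only from the exponent that [5] already chose for P-SAMPLE. Later work on private rank aggregation [1, 6] develops polynomial-time algorithms and lower bounds. It quotes the error of the exponential mechanism as $O(m^3\log m/(\epsilon n))$ or $\tilde O(m^3/(\epsilon n))$.

We are not aware of earlier statements of Theorems 3.2 and 3.3, but their ingredients are known. The principle that many near-optimal outputs improve accuracy is already in [10], and Bassily, Smith and Thakurta [2] exploit the geometry of the output space in a related way for convex losses. Mao, Weed and Rigollet [8] remove a similar logarithm from non-private noisy sorting by estimating the metric entropy of the Kendall tau distance. The encoding of $\sigma$ by $\sigma^*$ and a block sequence is the usual description of a riffle shuffle with $k$ packets [3]. In Theorem 3.3, the pairs of mostly cancelling voters follow McGarvey [9], and the average over matchings is Hoeffding's device for U-statistics [7].

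## 5 Conclusion

Once its parenthesis is corrected, the main accuracy theorem of [5] has a three-sentence proof. That proof matches the simplest known argument but does not improve on it. A slightly longer proof by block sorting gives a stronger bound, which is tight for P-SAMPLE on the family of Theorem 3.3. We do not settle whether another private algorithm can avoid the factor $\log(1/\alpha)$.

## References

[1] D. Alabi, B. Ghazi, R. Kumar, and P. Manurangsi. Private rank aggregation in central and local models. In *AAAI*, 2022. arXiv:2112.14652.

[2] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014.

[3] D. Bayer and P. Diaconis. Trailing the dovetail shuffle to its lair. *Ann. Appl. Probab.*, 2(2), 1992.

[4] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

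[5] M. Hay, L. Elagina, and G. Miklau. Differentially private rank aggregation. In *SDM*, 2017.

[6] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, and P. Vajanopath. Improved differentially private algorithms for rank aggregation. arXiv:2511.11319, 2025.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301), 1963.

[8] C. Mao, J. Weed, and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. In *ALT*, 2018. arXiv:1710.10388.

[9] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4), 1953.

[10] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.
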